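# Successive Overrelaxation under Semialgebraic Convex Constraints: Convergence or an Exact Power Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eckhardt studied successive overrelaxation (SOR) for quadratic programs with linear constraints, without assuming solvability. His theorems describe the accumulation points of the iterates and of the normalized iterates.

Here the asymptotic behaviour of the whole sequence is determined. The objective is a positive definite quadratic, the constraints are given by arbitrary closed convex semialgebraic sets, and the order and the relaxation factor $0<\omega<2$ are fixed. No constraint qualification is imposed. If a Lagrange multiplier exists, the dual iterates $u^r$ converge to one. Otherwise $u^r/r^\alpha\to v\ne0$, where $\alpha\in(0,1]$ is rational and neither $\alpha$ nor $v$ depends on the starting point.

The exponent never equals $1/2$. The problem is feasible if $\alpha<1/2$, weakly infeasible if $1/2<\alpha<1$, and strongly infeasible if $\alpha=1$. Examples show that all these exponents occur.

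**Contents**

1. Introduction
2. Reduction to the dual problem
3. Solution of the dual problem: Earlier results
4. The iteration: Preliminaries
5. Convergence and divergence of the iteration
6. Infeasibility and instability
7. Numerical remarks
8. Examples

References

## 1. Introduction

This paper examines the behaviour of SOR on the following problem:

$$\text{minimize}\quad q(x)=\tfrac12x^TCx-c^Tx \tag{1.1}$$

$$\text{subject to}\quad A_ix\in D_i,\qquad i=1,\dots,m. \tag{1.2}$$

The $(k,k)$-matrix $C$ is symmetric and positive definite, and $A_i$ is an $(n_i,k)$-matrix. Each $D_i\subset R^{n_i}$ is nonempty, closed, convex and *semialgebraic*, that is, a finite union of sets defined by finitely many polynomial equations and inequalities. We abbreviate (1.2) by $Ax\in D$, where $D=D_1\times\dots\times D_m\subset R^n$.

Half-lines $D_i$ give the problem treated by Eckhardt [10], once his equality constraints have been eliminated. Balls, second order cones and cones of positive semidefinite matrices are also admitted. So are the sign and shape conditions on splines which motivated [10], and these need not be discretized.

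We call the problem *strongly infeasible* if $\inf_x\operatorname{dist}(Ax,D)>0$, and *weakly infeasible* if this infimum is zero but not attained. The method produces dual iterates $u^r$ and primal iterates $x^r$. For a fixed order and a fixed $\omega\in(0,2)$ we prove:

1. If the problem is feasible and has a multiplier, then $u^r$ converges to a multiplier along a path of finite length. The set of multipliers may be unbounded (Theorem 5.1).

2. In every other case $u^r=r^\alpha v+O(r^{\alpha-\varepsilon})$ with $v\neq0$ and some $\varepsilon>0$. The rational number $\alpha\in(0,1]\setminus\{\frac12\}$ depends only on the problem, and $v$ is independent of $u^0$ (Theorem 5.2).

3. The exponent separates feasible, weakly infeasible and strongly infeasible problems. The vector $v$ either proves infeasibility or confines the constraints to a proper face of $D$ (Theorem 6.1).

## 2. Reduction to the Dual Problem

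Let $\sigma_i(u_i)=\sup\{u_i^Ty: y\in D_i\}$, so that $\sigma(u)=\sum\sigma_i(u_i)$ is the support function of $D$. Write $\|x\|_C^2=x^TCx$ and

$$x(u)=C^{-1}(c-A^Tu),\qquad Q=AC^{-1}A^T .$$

The dual problem is to minimize

$$F(u)=\tfrac12\|x(u)\|_C^2+\sigma(u). \tag{2.1}$$

Its quadratic part has gradient $-Ax(u)$ and Hessian $Q$. A *multiplier* is a minimizer of $F$. For half-lines, the matrix $M$ of [10] is $-Q$ and the function $\phi$ of [10] is $-F$ up to a constant. We also put

$$\Phi(R)=\min\{F(u):\|u\|\le R\}.$$

The following duality facts are standard.

**Lemma 2.1:** $F$ is bounded below if and only if (1.2) is feasible. In that case the solution $x^*$ satisfies

$$\tfrac12\|x(u)-x^*\|_C^2\le F(u)-\inf F\quad\text{for all }u. \tag{2.2}$$

In any case, for $R>0$,

$$-\Phi(R)=\min_x\,\{q(x)+R\operatorname{dist}(Ax,D)\}. \tag{2.3}$$

**Proof:** The function $V(z)=\inf\{q(x):Ax+z\in D\}$ is proper and convex. It is closed because $q$ is coercive and $D$ is closed. Its conjugate is
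$$\sup\{u^T(y-Ax)-q(x):\ x\in R^k,\ y\in D\}=F(u).$$
Hence $\inf F=-V(0)$. In the feasible case,
$$F(u)+q(x^*)=\tfrac12\|x(u)-x^*\|_C^2+\sigma(u)-u^TAx^*,$$
which gives (2.2). Fenchel's duality theorem ([19], Theorem 31.1), applied to $V$ and the finite function $R\|\cdot\|$, gives (2.3). ∎

## 3. Solution of the Dual Problem: Earlier Results

For linear constraints the method goes back to Hildreth [13] and Cryer [7]. Eckhardt ([10], Theorems 5.1 and 5.2) showed that accumulation points of $u^r$ are multipliers. He also showed that, along a subsequence with $\|u^r\|\to\infty$, every accumulation point $v$ of $u^r/\|u^r\|$ satisfies $A^Tv=0$ and $\sigma(v)\le0$. The case $\sigma(v)=0$, which he called instable, left solvability undecided.

For feasible linear constraints, Luo and Tseng [16] proved convergence of the whole sequence (see also De Pierro and Iusem [9]), and later a geometric rate [17]. For that case the present paper adds nothing. For infeasible linear constraints, Dax [8] obtained a linear drift of $u^r$ under additional conditions.

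For curved sets the best known instance of the method is Dykstra's algorithm. Its primal iterates converge whenever the problem is feasible (Boyle and Dykstra [6], Gaffke and Mathar [11]). Bauschke and Borwein [2] analysed two possibly disjoint sets. Wang and Pong [21] obtained rates under cone reducibility and relative interior conditions. The theory of Attouch, Bolte and Svaiter [1] gives convergence of descent sequences for semialgebraic functions once an accumulation point is known to exist. Theorem 5.1 removes this hypothesis in the convex case.

More is known about divergence for other processes:

1. For iterations of nonexpansive maps, $u^r/r$ converges (Pazy [18]), but $u^r/\|u^r\|$ need not (Ryu [20]).
2. Liu, Ryu and Yin [15] use the nonexpansive Douglas–Rachford iteration to recognize infeasible and pathological conic programs.
3. Grandjean [12] proved that unbounded gradient trajectories of smooth semialgebraic functions have a limit direction.

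These results rest on nonexpansiveness or on an exact gradient structure. Neither is available for SOR, whose splitting matrix is not symmetric. I know of no earlier result giving the growth law or the limit direction of its iterates for general semialgebraic constraints in the instable case.

The idea of comparing an iteration with a regularization path is not new. It is used for definable nonexpansive maps by Bolte, Gaubert and Vigeral [4], and for gradient descent by Ji, Dudík, Schapire and Telgarsky [14]. Here the comparison is made through an approximate Euler identity (Lemma 5.3) and the Lyapunov sequence (5.10), neither of which needs a symmetric splitting.

## 4. The Iteration: Preliminaries

Partition $Q$ into blocks $Q_{ij}$ according to (1.2), and let $L$ be its strictly lower block triangle. Choose symmetric positive definite matrices $W_i$ with $W_i-Q_{ii}$ positive semidefinite. The method is:

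0. Choose $u^0$ with $F(u^0)<\infty$ and fix $0<\omega<2$.

1. For $r=1,2,\dots$ and $i=1,\dots,m$, let $u_i^r$ minimize
$$\sigma_i(u_i)-u_i^TA_i\,x(\tilde u)+\frac1{2\omega}(u_i-u_i^{r-1})^TW_i(u_i-u_i^{r-1}),$$
where $\tilde u=(u_1^r,\dots,u_{i-1}^r,u_i^{r-1},\dots,u_m^{r-1})$.

2. Put $x^r=x(u^r)$.

For half-lines and $W_i=Q_{ii}$ this is the method of [7, 10]. For $C=A_i=W_i=I$ and $\omega=1$ it is Dykstra's algorithm.

**The general setting.** In this section and the next we allow any function
$$F=\psi+g,$$
where $\psi$ is quadratic with symmetric positive semidefinite Hessian $Q$, and $g$ is closed, proper and convex with semialgebraic epigraph. With $d^r=u^r-u^{r-1}$ and $F(u^0)<\infty$, the iteration is

$$0\in Bd^r+\nabla\psi(u^{r-1})+\partial g(u^r). \tag{4.1}$$

The matrix $B$ need not be symmetric. We put $H=B-\frac12Q$ and $P=B-Q$, and we require that, for some $\mu>0$,

$$d^THd\ge\mu\|d\|^2\quad\text{for all }d. \tag{4.2}$$

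Then $B+\partial g$ is maximal monotone and strongly monotone, so (4.1) defines $u^r$ uniquely.

SOR is the case $B=\omega^{-1}W+L$ with $W=\operatorname{diag}(W_i)$. It satisfies (4.2) because $d^THd\ge(\frac1\omega-\frac12)d^TWd$.

We shall often use the inequality

$$F(u')\ge F(u)+y^T(u'-u)+\tfrac12\|u'-u\|_Q^2\quad\text{for }y\in\partial F(u), \tag{4.3}$$

where $\|d\|_Q^2=d^TQd$. The first lemma is classical. Its last assertion is proved by the argument of [6].

**Lemma 4.1:** For $r\ge1$,

$$-Pd^r\in\partial F(u^r),\qquad F(u^r)\le F(u^{r-1})-(d^r)^THd^r. \tag{4.4}$$

Moreover $F(u^r)\to\inf F$.

**Proof:** The inclusion follows from (4.1) and $\nabla\psi(u^r)=\nabla\psi(u^{r-1})+Qd^r$. The inequality is (4.3) with $u=u^r$ and $u'=u^{r-1}$.

For the last assertion we may suppose that $F(u^r)$ is bounded below. Then $\sum\|d^r\|^2<\infty$. Hence $\|u^r\|=O(\sqrt r)$ and $\liminf\sqrt r\,\|d^r\|=0$. For any $u$ we have
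$$F(u^r)\le F(u)+\|P\|\,\|d^r\|\,\|u^r-u\|,$$
so $\lim F(u^r)\le F(u)$. ∎

From now on let

$$F_0=\begin{cases}\inf F&\text{if this is finite,}\\ 0&\text{otherwise,}\end{cases}\qquad f_r=F(u^r)-F_0 .$$

When $F$ is bounded below, we divide the run into stages. Put
$$\ell_j=2^{-j}(f_0+1),\qquad S_j=\{u:F(u)\le F_0+\ell_j\},$$
and let $N_j$ be the first index $r$ with $u^r\in S_j$. It exists by Lemma 4.1. Define

$$R_j=\|u^0\|+\sum_{1\le r\le N_j}\|d^r\|,\qquad \Delta_j=\max_{N_j<r<N_{j+1}}\operatorname{dist}(u^r,S_{j+2}),$$

where an empty maximum is $0$.

**Lemma 4.2:** Let $F$ be bounded below. There is a constant $K$ such that, for all $j$,

$$R_{j+1}-R_j\le K(\Delta_j+2^{-j/2}),\qquad N_{j+1}-N_j\le1+K2^j\Delta_j^2. \tag{4.5}$$

If $\operatorname{dist}(0,S_j)=O(2^{\delta j})$ for some $\delta>0$, then $R_j$ and $\Delta_j$ are also $O(2^{\delta j})$.

**Proof:** By (4.4),

$$\sum_{r>N_j}\|d^r\|^2\le\ell_j/\mu. \tag{4.6}$$

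Let $N_j<r<N_{j+1}$, and let $u'$ be the point of $S_{j+2}$ nearest to $u^r$. Then
$$\ell_j/4\le F(u^r)-F(u')\le\|P\|\,\|d^r\|\,\Delta_j,$$
that is,
$$1\le 4\|P\|\Delta_j\|d^r\|/\ell_j .$$
Multiplying by $\|d^r\|$ and summing, we find from (4.6) that these steps have total length at most $4\|P\|\Delta_j/\mu$. Squaring and summing, we find that their number is at most $16\|P\|^2\Delta_j^2/(\mu\ell_j)$. The stage contains at most one further step, $r=N_{j+1}$, whose length is at most $\sqrt{\ell_j/\mu}$. This proves (4.5).

All the sets $S_j$ have the same recession cone $Z$ ([19], Theorem 8.7). If $u\in S_0$ and $\|u\|\to\infty$, every accumulation point of $u/\|u\|$ lies in $Z$ ([19], Theorem 8.2). So for each $\tau>0$ there is a $K_\tau$ with
$$\operatorname{dist}(u,Z)\le\tau\|u\|+K_\tau\quad\text{on }S_0 .$$
Since $S_{j+2}+Z\subset S_{j+2}$, it follows that

$$\Delta_j\le\operatorname{dist}(0,S_{j+2})+\tau R_{j+1}+K_\tau. \tag{4.7}$$

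Together with (4.5), this gives $(1-K\tau)R_{j+1}\le R_j+O(2^{\delta j})$. Choose $\tau$ with $1-K\tau>2^{-\delta}$. Then $R_j=O(2^{\delta j})$, and (4.7) gives the same bound for $\Delta_j$. ∎

We need three standard facts from real algebraic geometry (see [3]).

**(S1)** Sets and functions defined from semialgebraic ones by first order formulas are semialgebraic (Tarski–Seidenberg). This covers suprema, distances, subdifferentials and rational powers.

**(S2)** A real semialgebraic function $\chi$ on $(t_0,\infty)$ either vanishes for large $t$, or is differentiable for large $t$ with
$$\chi(t)=t^e(\chi_0+O(t^{-\varepsilon})),\qquad\chi'(t)=t^{e-1}(e\chi_0+O(t^{-\varepsilon})),$$
where $e$ is rational, $\chi_0\ne0$ and $\varepsilon>0$ (Puiseux expansion). In particular $\chi$ has a limit in $[-\infty,\infty]$.

**(S3)** Let $\chi_1,\chi_2$ be continuous semialgebraic functions on a closed semialgebraic set, and let $\chi_1$ vanish wherever $\chi_2$ does. Then
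$$|\chi_1(z)|^N\le K(1+\|z\|)^\nu|\chi_2(z)|$$
on this set, for some $K$ and some integers $N,\nu\ge1$ (Łojasiewicz inequality; [3], Proposition 2.6.2 and Theorem 2.6.6).

## 5. Convergence and Divergence of the Iteration

We remain in the general setting of § 4. The first theorem makes no boundedness assumption.

**Theorem 5.1:** If $F$ has a minimizer, then $\sum\|d^r\|<\infty$. Moreover, there are a minimizer $u^*$ and an $\varepsilon>0$ with $\|u^r-u^*\|=O(r^{-\varepsilon})$.

**Proof:** Let $X$ be the set of minimizers. Apply (S3) on the closed set $\{(u,t):F(u)-F_0\le t\le\ell_0\}$ to the functions $\operatorname{dist}(u,X)$ and $t$. This gives
$$\operatorname{dist}(u,X)^N\le K'(1+\|u\|)^\nu(F(u)-F_0)\quad\text{on }S_0 .$$
Since $X\subset S_j$ for all $j$, Lemma 4.2 applies with every $\delta>0$. Take $\delta=1/(2\nu)$. Then
$$\Delta_j^N\le K'(1+R_{j+1})^\nu\ell_j=O(2^{-j/2}).$$
By (4.5) we obtain $N_j=O(2^j)$ and
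$$\sum_{r>N_j}\|d^r\|=O(2^{-j/(2N)}).$$
(If the $N_j$ are bounded, all later steps vanish by (4.6).) Thus $u^r$ converges, with $\varepsilon=1/(2N)$. The limit is a minimizer by Lemma 4.1 and lower semicontinuity. ∎

For the rest of this section **$F$ has no minimizer**. We first construct the curve which the iterates will be shown to follow. The sign $\asymp$ means that the quotient of the two sides eventually lies between two positive constants.

**Lemma 5.1:** There are a rational $\alpha\in(0,1]\setminus\{\frac12\}$, a vector $v\neq0$ with $Qv=0$, and a semialgebraic curve $b(t)$, all determined by $F$ and $B$, with the following properties. Put

$$h=v^THv=v^TBv>0,\qquad\gamma=\frac{\alpha^2h}{1-2\alpha},\qquad\kappa=2-\frac1\alpha .$$

Then, for some $\varepsilon>0$ and $t\to\infty$,

$$-\frac\alpha tHb(t)\in\partial F(b(t)), \tag{5.1}$$

$$b(t)=t^\alpha(v+O(t^{-\varepsilon})),\qquad F(b(t))-F_0=t^{2\alpha-1}(\gamma+O(t^{-\varepsilon})). \tag{5.2}$$

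$F$ is bounded below if and only if $\alpha<\frac12$. Finally,

$$|\Phi(R)-F_0|\asymp R^\kappa\qquad(R\to\infty), \tag{5.3}$$

so $\alpha$ depends on $F$ alone.

**Proof:** By (4.2), for each $s>0$ there is exactly one point $\bar u=\bar u(s)$ with $-H\bar u/s\in\partial F(\bar u)$. By (S1) this curve is semialgebraic. An accumulation point for $s\to\infty$ would minimize $F$, so $\|\bar u(s)\|\to\infty$.

The subgradient inequality gives, for all $u$,

$$F(\bar u)+\frac{\|\bar u\|}{s}\big(\mu\|\bar u\|-\|H\|\,\|u\|\big)\le F(u). \tag{5.4}$$

Fix $u$ with $F(u)<\infty$. Since $F$ has an affine minorant, (5.4) yields $\|\bar u(s)\|=O(s)$. Hence, by (S2),
$$\bar u(s)=s^\alpha(\bar v+O(s^{-\varepsilon}))$$
with $\bar v\ne0$ and a rational $\alpha\in(0,1]$.

Put $b(t)=\bar u(t/\alpha)$ and $v=\alpha^{-\alpha}\bar v$. Then (5.1) and the first part of (5.2) hold. From (5.4) we also obtain

$$\Phi(\|b(t)\|)\le F(b(t))\le\Phi\big(\mu\|b(t)\|/\|H\|\big). \tag{5.5}$$

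In particular $F(b(t))\to\inf F$. Since $g$ has an affine minorant, it follows that $\|b(t)\|_Q^2=O(\|b(t)\|)$, and therefore $Qv=0$.

For large $t$, the function $t'\mapsto F(b(t'))+\frac\alpha t(Hb(t))^Tb(t')$ is differentiable at $t'=t$, and by (5.1) it is minimal there. Thus
$$\frac d{dt}F(b(t))=-\frac\alpha t(Hb(t))^Tb'(t)=-t^{2\alpha-2}(\alpha^2h+o(1)).$$
If $\alpha=\frac12$, integration gives $F(b(t))\sim-\frac h4\log t$, which contradicts (S2).

For $\alpha\ne\frac12$, integration shows that $\inf F$ is finite exactly when $\alpha<\frac12$, and that $t^{1-2\alpha}(F(b(t))-F_0)\to\gamma$. The error term in (5.2) then comes from (S2).

Finally, $|F(b(t))-F_0|\asymp\|b(t)\|^\kappa$, the sign of $F(b(t))-F_0$ is eventually constant, and $\|b(t)\|$ takes all large values. So (5.5) implies (5.3). ∎

**Lemma 5.2:** $\|u^r\|=O(r^\alpha)$ and $|f_r|=O(r^{2\alpha-1})$.

**Proof:** We distinguish two cases.

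1. Let $\alpha>\frac12$, so that $0<\kappa\le1$. By (5.3), $F(u)\ge-K(1+\|u\|)^\kappa$ for all $u$. By (4.4),
$$\|u^r-u^0\|^2\le r\sum_{s\le r}\|d^s\|^2\le\frac r\mu\big(F(u^0)-F(u^r)\big)\le K'r(1+\|u^r\|)^\kappa .$$
Since $2-\kappa=1/\alpha$, this gives the first bound. The second follows from $-K(1+\|u^r\|)^\kappa\le f_r\le f_0$.

2. Let $\alpha<\frac12$. By (5.2), for large $j$ the set $S_j$ contains a point $b(t)$ with $t=O(2^{j/(1-2\alpha)})$. So Lemma 4.2 applies with $\delta=\alpha/(1-2\alpha)$, and
$$N_j=O(2^{(1+2\delta)j})=O(2^{j/(1-2\alpha)}).$$
Hence $f_r=O(r^{2\alpha-1})$. It follows that
$$\sum_{r<s\le2r}\|d^s\|\le\sqrt{rf_r/\mu}=O(r^\alpha).$$
Summation over dyadic blocks gives $\|u^r\|=O(r^\alpha)$. ∎

A convex function which is homogeneous of degree $\kappa$ satisfies Euler's identity $y^Tu=\kappa F(u)$ for $y\in\partial F(u)$. We need one half of this identity, in approximate form, for $F-F_0$. For $t>0$ and $y\in\partial F(u)$ introduce the rescaled quantities

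$$w=t^{-\alpha}u,\qquad\varphi=t^{1-2\alpha}(F(u)-F_0),\qquad\eta=t^{1-\alpha}y. \tag{5.6}$$

**Lemma 5.3:** For each $\Lambda>0$ there is an $\varepsilon>0$ such that, for all large $t$ and all triples (5.6) with $\|w\|\le\Lambda$ and $|\varphi|\le\Lambda$,
$$\eta^Tw\le\kappa\varphi+t^{-\varepsilon}(1+\|\eta\|).$$

**Proof:** Let $e(t)$ be the least nonnegative number for which $\eta^Tw\le\kappa\varphi+e(t)(1+\|\eta\|)$ holds for all these triples. It is finite. Since $\alpha$ is rational, it is a semialgebraic function of $t$. By (S2) it suffices to show that $e(t)\to0$.

Suppose not. Then there are $\tau>0$, $t_j\to\infty$ and corresponding triples with $(w_j,\varphi_j)\to(w,\varphi)$ and

$$\eta_j^Tw_j\ge\kappa\varphi_j+\tau(1+\|\eta_j\|). \tag{5.7}$$

Let $G_t$ be the rescaled graph
$$G_t=\{(t^{-\alpha}u,\ t^{1-2\alpha}(F(u)-F_0)):F(u)<\infty\}.$$
The distance from $(w,\varphi)$ to $G_t$ is semialgebraic in $t$ and tends to zero along $t_j$. By (S2) it tends to zero as $t\to\infty$.

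Fix $\theta>1$ and put $\lambda=\theta^{1/\alpha}$. The map $(w',\varphi')\mapsto(\theta w',\theta^\kappa\varphi')$ carries $G_{\lambda t}$ onto $G_t$. So there are points $(w_j',\varphi_j')\in G_{t_j}$ converging to $(\theta w,\theta^\kappa\varphi)$.

The rescaled subgradient inequality reads $\varphi_j'-\varphi_j\ge\eta_j^T(w_j'-w_j)$. Here $w_j'-w_j=(\theta-1)w_j+o(1)$, so (5.7) gives
$$\varphi_j'-\varphi_j\ge(\theta-1)(\kappa\varphi_j+\tau)+\big((\theta-1)\tau-o(1)\big)\|\eta_j\| .$$
The last term is eventually nonnegative. In the limit,
$$(\theta^\kappa-1)\varphi\ge(\theta-1)(\kappa\varphi+\tau).$$
Dividing by $\theta-1$ and letting $\theta\downarrow1$, we obtain $0\ge\tau$, a contradiction. ∎

**Theorem 5.2:** Suppose that $F$ has no minimizer, and let $\alpha,v,\gamma,b$ be as in Lemma 5.1. For every starting point there is an $\varepsilon>0$ such that

$$u^r=r^\alpha\big(v+O(r^{-\varepsilon})\big),\qquad F(u^r)-F_0=r^{2\alpha-1}\big(\gamma+O(r^{-\varepsilon})\big),$$

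$$\|u^r-b(r)\|_Q=O(r^{\alpha-1/2-\varepsilon}). \tag{5.8}$$

In particular $u^r/\|u^r\|$ converges, and its limit is independent of $u^0$.

**Proof:** Put
$$w_r=r^{-\alpha}u^r,\qquad\varphi_r=r^{1-2\alpha}f_r,\qquad z_r=r^{1-\alpha}d^r .$$
By Lemma 5.2, $w_r$ and $\varphi_r$ are bounded. No bound on $z_r$ is assumed. By (4.4), $(w_r,\varphi_r,-Pz_r)$ is a triple of the form (5.6) with $t=r$. Fix $\varepsilon\in(0,\alpha)$ small enough for (5.2) and Lemma 5.3.

Lemma 5.3, multiplied by $\alpha$, gives
$$(1-2\alpha)\varphi_r\le\alpha w_r^TPz_r+O(r^{-\varepsilon})(1+\|z_r\|).$$
The subgradient inequality at $u^r$, tested at $b(r)$, gives by (5.2)
$$\varphi_r\le\gamma+(v-w_r)^TPz_r+O(r^{-\varepsilon})(1+\|z_r\|).$$
Add $\alpha$ times the second inequality to the first. The terms containing $w_r$ cancel. Since $Qv=0$, we have $v^TP=v^TH$, and therefore

$$(1-\alpha)\varphi_r\le\alpha\gamma+\alpha v^THz_r+O(r^{-\varepsilon})(1+\|z_r\|). \tag{5.9}$$

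Now define

$$E_r=r^{1-\alpha}f_r+\alpha(Hv)^Tu^r-(\gamma+\alpha h)r^\alpha. \tag{5.10}$$

*Upper estimate.* Write the increment of the first term of $E_r$ as
$$(r-1)^{1-\alpha}(f_r-f_{r-1})+\big(r^{1-\alpha}-(r-1)^{1-\alpha}\big)f_r .$$
By (4.4), $f_r-f_{r-1}\le-r^{2\alpha-2}z_r^THz_r$. Hence
$$r^{1-\alpha}(E_r-E_{r-1})\le-z_r^THz_r+(1-\alpha)\varphi_r+\alpha z_r^THv-\alpha\gamma-\alpha^2h+O(r^{-1})(1+\|z_r\|^2).$$
Inserting (5.9) completes a square:
$$r^{1-\alpha}(E_r-E_{r-1})\le-(z_r-\alpha v)^TH(z_r-\alpha v)+O(r^{-\varepsilon})(1+\|z_r\|^2).$$
For large $r$, the right side is at most $-\frac\mu2\|z_r-\alpha v\|^2+O(r^{-\varepsilon})$. Multiply by $r^{\alpha-1}$ and sum. As $\varepsilon<\alpha$, we obtain

$$E_r+\frac\mu2\sum_{s=1}^rs^{\alpha-1}\|z_s-\alpha v\|^2\le Kr^{\alpha-\varepsilon}. \tag{5.11}$$

*Lower estimate.* By (4.3) and (5.1),
$$f_r\ge F(b(r))-F_0-\frac\alpha r(Hb(r))^T(u^r-b(r))+\tfrac12\|u^r-b(r)\|_Q^2 .$$
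Multiply by $r^{1-\alpha}$, and use (5.2) and $\|u^r\|=O(r^\alpha)$. The result is

$$E_r\ge\tfrac12r^{1-\alpha}\|u^r-b(r)\|_Q^2-K'r^{\alpha-\varepsilon}. \tag{5.12}$$

*Conclusion.* By (5.11) and (5.12), each of the quantities
$$|E_r|,\qquad r^{1-\alpha}\|u^r-b(r)\|_Q^2,\qquad\sum_{s\le r}s^{\alpha-1}\|z_s-\alpha v\|^2$$
is $O(r^{\alpha-\varepsilon})$. The second bound is (5.8), with $\varepsilon/2$ in place of $\varepsilon$.

Since $\sum_{s\le r}\alpha s^{\alpha-1}=r^\alpha+O(1)$, the third bound and the Cauchy–Schwarz inequality give
$$u^r-r^\alpha v=O(1)+\sum_{s\le r}s^{\alpha-1}(z_s-\alpha v)=O(r^{\alpha-\varepsilon/2}).$$
Finally,
$$\varphi_r-\gamma=r^{-\alpha}E_r-\alpha(Hv)^T(w_r-v)=O(r^{-\varepsilon/2}).$$
Renaming $\varepsilon/2$ as $\varepsilon$ completes the proof. ∎

## 6. Infeasibility and Instability

We return to problem (1.1–2), with $F$ given by (2.1). If a multiplier exists, Theorem 5.1 and (2.2) show that $u^r$ converges and $x^r\to x^*$. The remaining cases are as follows.

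**Theorem 6.1:** Suppose that there is no multiplier, and let $\alpha$ and $v=\lim u^r/r^\alpha$ be as in Theorem 5.2. Then $A^Tv=0$, and the following table holds with a vector $\xi$ independent of $u^0$.

| exponent | problem (1.1–2) | $\sigma(v)$ | primal iterates $x^r$ |
|---|---|---|---|
| $0<\alpha<\frac12$ | feasible | $0$ | $x^*+r^{\alpha-1/2}(\xi+o(1))$ |
| $\frac12<\alpha<1$ | weakly infeasible | $0$ | $r^{\alpha-1/2}(\xi+o(1))$, $\xi\neq0$ |
| $\alpha=1$ | strongly infeasible | $-v^TBv<0$ | $o(\sqrt r)$ |

If $\alpha<1$, then $D'=\{y\in D:v^Ty=0\}$ is a proper, possibly empty, face of $D$. It contains $Ax$ for every feasible $x$.

**Proof:** From $Qv=0$ we get $A^Tv=0$. By Lemmas 2.1 and 5.1, the problem is feasible exactly when $\alpha<\frac12$.

Write $\bar x(t)=x(b(t))$. By (5.1) there is a $y(t)\in\partial\sigma(b(t))\subset D$ with

$$y(t)-A\bar x(t)=-\frac\alpha tHb(t),\qquad\text{hence}\qquad v^Ty(t)=-(\alpha h+o(1))\,t^{\alpha-1}. \tag{6.1}$$

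The function $\sigma$ is closed and positively homogeneous, and $\sigma\le F$. Therefore
$$\lim v^Ty(t)\le\sigma(v)\le\lim t^{-\alpha}F(b(t)).$$
Both limits equal $0$ if $\alpha<1$, and both equal $-h$ if $\alpha=1$. This gives the third column.

If $\alpha=1$, then $v^T(y-Ax)\le-h$ for all $y\in D$ and all $x$, so the problem is strongly infeasible. If $\alpha<1$, then $\operatorname{dist}(A\bar x(t),D)\to0$ by (6.1), so it is not strongly infeasible. This completes the second column.

Let $\alpha<1$. Then $D'$ is a face of $D$ because $\sigma(v)=0$. It is proper because $v^Ty(t)<0$ for large $t$. It contains $Ax$ for feasible $x$ because $v^TAx=0$.

For the last column, note that $\|x(u)-x(u')\|_C=\|u-u'\|_Q$. Thus (5.8) gives
$$x^r=\bar x(r)+o(r^{\alpha-1/2}).$$
If $\alpha<\frac12$, the semialgebraic curve $t^{1/2-\alpha}(\bar x(t)-x^*)$ is bounded by (2.2) and (5.2), so it has a limit $\xi$.

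If $\alpha>\frac12$, take the scalar product of the first equation in (6.1) with $b(t)$. Since $b^Ty=\sigma(b)$ and $A^Tb=c-C\bar x$, we obtain
$$q(\bar x(t))=-\frac\alpha tb(t)^THb(t)-F(b(t))=\Big(\frac{\alpha(1-\alpha)}{2\alpha-1}\,h+o(1)\Big)t^{2\alpha-1}.$$
Hence $t^{1/2-\alpha}\bar x(t)$ is bounded, and by (S2) it converges to a vector $\xi$ with
$$\tfrac12\|\xi\|_C^2=\frac{\alpha(1-\alpha)}{2\alpha-1}\,h .$$
This number is positive for $\alpha<1$ and zero for $\alpha=1$. ∎

**Corollary 6.1:** For every problem (1.1–2) and every starting point,
$$\lim_{r\to\infty}\frac{\|u^r\|^2}r=\begin{cases}0&\text{if the problem is feasible,}\\ \infty&\text{if it is not.}\end{cases}$$

**Proof:** Combine Theorems 5.1, 5.2 and 6.1. ∎

A feasible problem with linear constraints has a multiplier, and an infeasible one is strongly infeasible. So in the setting of [10] the iteration never produces the undecided case $\sigma(v)=0$. For curved constraints this case does occur (§ 8), and the exponent decides it.

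Theorem 6.1 also extends the reduction of [10], § 6, which is an instance of what is now called facial reduction (Borwein and Wolkowicz [5]). For $\alpha<1$ we may replace each $D_i$ by
$$\{y\in D_i:v_i^Ty=\sigma_i(v_i)\}.$$
The product of these sets is $D'$. The feasible set is unchanged and the dimension of $D$ drops. If exact limits $v$ are used, at most $\dim D$ such reductions lead to an empty face, to a strongly infeasible problem, or to a problem with a multiplier.

## 7. Numerical Remarks

When there is no multiplier, the exponent can be estimated from the iterates alone, since Theorem 5.2 gives
$$\log_2\frac{\|u^{2r}\|}{\|u^r\|}=\alpha+O(r^{-\varepsilon}).$$
The constants here are not explicit. This formula and Corollary 6.1 are therefore limit statements and do not constitute a finite stopping rule.

By (5.3), no choice of $\omega$, of the $W_i$, or of a fixed order of the blocks can change $\alpha$. By (2.3), $\alpha$ can be read off from the optimal value of the penalized primal problem.

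The proof of Theorem 5.1 uses only two properties of the iteration: the decrease $F(u^r)\le F(u^{r-1})-\mu\|d^r\|^2$, and the existence of a subgradient at $u^r$ of norm at most a fixed multiple of $\|d^r\|$. That theorem therefore remains true if the blocks are permuted in each sweep and $\omega$ varies in a compact subset of $(0,2)$. Theorem 5.2 is proved for a fixed matrix $B$ only.

## 8. Examples

**Example 1: All exponents occur.** Let $k=m=1$, $q(x)=\frac12x^2$ and $Ax=(x,0)$. Let $\rho$ be rational.

For $\rho>0$ take $D=\{y:y_2>0,\ y_1\ge y_2^{-\rho}\}$. The problem is infeasible. By (2.3), $-\Phi(R)$ is the minimum of $\frac12x^2+R\|Ax-y\|$ over all $x$ and $y\in D$. Pairs with $x<y_1/2$ cost at least $R/2$. Considering the other pairs, we find
$$-\Phi(R)\asymp\min_{t>0}(t^{-2\rho}+Rt)\asymp R^{2\rho/(2\rho+1)},\qquad\text{so}\qquad\alpha=\frac{2\rho+1}{2\rho+2}.$$

For $0<\rho<1$ take $D=\{y:y_2\ge0,\ y_1\ge1-y_2^\rho\}$. Now $x^*=1$ and $F_0=-\frac12$. For $y\in D$ we have $\frac12x^2\ge\frac12-y_2^\rho-|x-y_1|$. For $x=1-t^\rho$ with $0\le t\le1$ we have $\frac12x^2\le\frac12-\frac12t^\rho$. Hence (2.3) gives
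$$\Phi(R)-F_0\asymp\max_{t\ge0}(t^\rho-Rt)\asymp R^{-\rho/(1-\rho)}.$$
So there is no multiplier, and $\alpha=(1-\rho)/(2-\rho)$.

These two families give every rational number in $(0,1)$ except $\frac12$. Any inconsistent system of linear inequalities gives $\alpha=1$.

**Example 2: A disc touching a half-plane.** Let $k=m=2$, $C=A_i=W_i=I$ and $c=(1,0)$. Let $D_1$ be the unit disc with centre $(0,1)$, and let $D_2=\{x:x_2\le0\}$. The only feasible point is $0$. On its domain, which consists of the points $u=(\beta,\zeta,0,\lambda)$ with $\lambda\ge0$,
$$F(u)=\tfrac12(1-\beta)^2+\tfrac12(\zeta+\lambda)^2+\sqrt{\beta^2+\zeta^2}+\zeta>0 .$$
For $\beta\ne0$ and $\lambda>0$,

$$F(u)\ge\tfrac12(1-\beta)^2+\frac{\beta^2}{2\sqrt{\beta^2+\zeta^2}},\qquad F(1,-\lambda,0,\lambda)\le\frac1{2\lambda}. \tag{8.1}$$

Thus $F_0=0$ is not attained, $\Phi(R)\asymp1/R$, and $\alpha=\frac13$.

From $A^Tv=0$ and $\sigma(v)=0$ we get $v=\lambda_0(0,-1,0,1)$ with $\lambda_0>0$. Hence $\gamma=h/3=(2/\omega-1)\lambda_0^2/3$.

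The first inequality in (8.1), taken along $b(t)$, gives $\gamma\ge1/(2\lambda_0)$. Testing (5.1) at $(1,-\lambda,0,\lambda)$ with $\lambda=\lambda_0t^{1/3}$ gives the reverse inequality. Consequently, for every starting point,
$$\frac{u^r}{r^{1/3}}\longrightarrow\Big(\frac{3\omega}{2(2-\omega)}\Big)^{1/3}(0,-1,0,1).$$

**Example 3: Convexity alone does not suffice in Theorem 5.2** (compare [20]). Take $\psi=0$ and $B=I$ in (4.1). Let $t_r$ increase strictly to infinity with nonincreasing differences. Define a convex function $g$ on the real line by $g'(t_r)=-(t_r-t_{r-1})$ for $r\ge1$, with $g'$ linear between these points and constant to the left of $t_1$. Then $g$ has no minimizer, and the run from $u^0=t_0$ is $u^r=t_r$.

With $s=r+r_0$ and $r_0$ large, both $t_r=s^{3/4}$ and $t_r=s^{3/4}(2+\sin\log\log s)$ are admissible. Using them in two independent coordinates gives a run for which $u^r/\|u^r\|$ has no limit.

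The sequence $t_r=\sqrt{s/\log s}$ is admissible too. It has $\sum\|d^r\|^2=\infty$, so $F$ is unbounded below by (4.4), although $\|u^r\|^2/r\to0$.

## References

1. ATTOUCH, H., BOLTE, J., SVAITER, B. F.
Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss–Seidel methods. Math. Program. 137, 91–129 (2013).

2. BAUSCHKE, H. H., BORWEIN, J. M.
Dykstra's alternating projection algorithm for two sets. J. Approx. Theory 79, 418–443 (1994).

3. BOCHNAK, J., COSTE, M., ROY, M.-F.
Real Algebraic Geometry. Berlin: Springer 1998.

4. BOLTE, J., GAUBERT, S., VIGERAL, G.
Definable zero-sum stochastic games. Math. Oper. Res. 40, 171–191 (2015).

5. BORWEIN, J. M., WOLKOWICZ, H.
Regularizing the abstract convex program. J. Math. Anal. Appl. 83, 495–530 (1981).

6. BOYLE, J. P., DYKSTRA, R. L.
A method for finding projections onto the intersection of convex sets in Hilbert spaces. In: Advances in Order Restricted Statistical Inference. Lecture Notes in Statistics 37. Springer 1986, pp. 28–47.

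7. CRYER, C. W.
The solution of a quadratic programming problem using systematic overrelaxation. SIAM J. Control 9, 385–392 (1971).

8. DAX, A.
An open question on cyclic relaxation. BIT 43, 929–943 (2003).

9. DE PIERRO, A. R., IUSEM, A. N.
Convergence properties of iterative methods for symmetric positive semidefinite linear complementarity problems. Math. Oper. Res. 18, 317–333 (1993).

10. ECKHARDT, U.
Quadratic programming by successive overrelaxation. Report Jül-1064-MA, Kernforschungsanlage Jülich (1974).

11. GAFFKE, N., MATHAR, R.
A cyclic projection algorithm via duality. Metrika 36, 29–54 (1989).

12. GRANDJEAN, V.
On the limit set at infinity of a gradient trajectory of a semialgebraic function. J. Differential Equations 233, 22–41 (2007).

13. HILDRETH, C.
A quadratic programming procedure. Naval Res. Logist. Quart. 4, 79–85 (1957).

14. JI, Z., DUDÍK, M., SCHAPIRE, R. E., TELGARSKY, M.
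Gradient descent follows the regularization path for general losses. Conference on Learning Theory, PMLR 125 (2020).

15. LIU, Y., RYU, E. K., YIN, W.
A new use of Douglas–Rachford splitting for identifying infeasible, unbounded, and pathological conic programs. Math. Program. 177, 225–253 (2019).

16. LUO, Z.-Q., TSENG, P.
On the convergence of a matrix splitting algorithm for the symmetric monotone linear complementarity problem. SIAM J. Control Optim. 29, 1037–1060 (1991).

17. LUO, Z.-Q., TSENG, P.
Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem. SIAM J. Optim. 2, 43–54 (1992).

18. PAZY, A.
Asymptotic behavior of contractions in Hilbert space. Israel J. Math. 9, 235–240 (1971).

19. ROCKAFELLAR, R. T.
Convex Analysis. Princeton: Princeton University Press 1970.

20. RYU, E. K.
Cosmic divergence, weak cosmic convergence, and fixed points at infinity. J. Fixed Point Theory Appl. 20 (2018).

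21. WANG, X., PONG, T. K.
Convergence rate analysis of a Dykstra-type projection algorithm. arXiv:2301.03026 (2023).
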